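# A Characterization of Single, Average and Complete Linkage

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A user who wants a hierarchical clustering is usually offered a short menu, headed by single, average and complete linkage. Their formulas give little help in choosing among them, and do not explain why these three should be preferred to countless other rules for merging clusters. A property-based approach asks the user how the output should behave, and then determines which algorithms behave that way.

This approach has identified single linkage in several ways [5, 6, 11]. It has also identified the linkage-based family as a whole: Ackerman, Ben-David and Loker characterize it by hierarchy, locality and outer-consistency [1], together with a richness condition in [2] (see also [3]). That family contains an algorithm for almost any way of measuring the distance between two clusters, so the user's choice remains open. More recent work gives conditions that the classical update rules share [8], and shows that Kleinberg's axioms [12] can be satisfied by hierarchical methods [14]. We know of no earlier characterization of average linkage or complete linkage by input-output properties.

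We give one here. The new property, *unanimity*, rules out a form of Simpson's paradox: if two parts of a cluster each lead to the same merge, then the whole cluster does not lead to a different one. We combine it with hierarchy, locality and *soundness*, which asks that perfectly separated clusters be found.

- These four properties and scale-invariance force the algorithm to merge clusters according to a power mean of the distances between them.
- If the output is also unaffected by adding a constant to all distances, exactly three algorithms remain: single, average and complete linkage.

Both results concern functions that ignore labels and are locally constant on an open dense set of inputs, so they say nothing about how ties are broken. As in [1], distances need not satisfy the triangle inequality. The second result also holds for functions defined only on metrics, or only on Euclidean data of unrestricted dimension.

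We do not assume that a linkage function exists, that distances inside clusters are ignored, or that the function is outer-consistent. All of this is derived. The proof first recovers merge heights from the outputs, following the idea in [2] of reading a linkage from the order of merges. On perfectly separated clusters, we identify these heights using the theorem of Kolmogorov and Nagumo on means [13, 15]. The main difficulty is to pass to arbitrary clusters, whose parts need not be clusters at all. Unanimity is modelled on the reinforcement axiom for voting rules [16], and our three-way conclusion has an analogue for social welfare orderings [7].

Finally, we show that none of the six properties can be dropped, and that questions about four-point data sets select an algorithm from the family.

## 2 Notation

A *data set* is a finite set $X$ with a symmetric distance function $d$ that is positive on pairs of distinct points. We usually suppress $d$, and give subsets the restricted distances. The largest distance in $X$ is $\operatorname{diam}X$. A *$k$-clustering* is a partition of $X$ into $k$ nonempty clusters. We often write $c$ for $\{c\}$.

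No algorithm can resolve every tie without looking at labels. We therefore set ties aside, viewing the distance functions on $X$ as points of $(0,\infty)^{\binom{|X|}{2}}$.

**Definition 1** (Clustering function). *A* clustering function *$F$ has a domain of* tie-free *data sets, which is open and dense for each $X$ and closed under relabelling and taking subsets. For each tie-free $(X,d)$ and $1\le k\le |X|$, it returns a $k$-clustering $F(X,d,k)$. The output commutes with relabelling and is locally constant in $d$.*

The clusterings $F(X,d,k)$ are the *levels* of $X$.

## 3 Defining power-mean linkage

For a vector $u$ of $m$ positive numbers and a real $p\ne0$, let
$$M_p(u)=\Big(\frac1m\sum_i u_i^p\Big)^{1/p}.$$
Let $M_0$ be the geometric mean, $M_{-\infty}$ the minimum and $M_\infty$ the maximum. For disjoint sets $A,B$, let $M_p(A,B)$ be this mean of the $|A||B|$ distances between them.

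**Definition 2** ($p$-linkage). *A clustering function is* $p$-linkage *if $F(X,d,k)$ is always obtained from $F(X,d,k+1)$ by merging two clusters $A,B$ that minimize $M_p(A,B)$.*

Single, average and complete linkage are the cases $p=-\infty,1,\infty$. The whole family has been studied for algorithm configuration by Balcan et al. [4].

The *natural domain* of $p$-linkage consists of the data sets in which $M_p(A,B)\ne M_p(C,D)$ whenever the two means use disjoint sets of pairs. It is open. It is also dense, since scaling the distances between $A$ and $B$ changes one mean and not the other.

## 4 Properties

### 4.1 Hierarchy and locality

The first two properties are those of [1].

**Definition 3** (Hierarchical). *$F$ is* hierarchical *if $F(X,d,k+1)$ always refines $F(X,d,k)$.*

**Definition 4** (Local). *$F$ is* local *if every nonempty collection of clusters taken from one level is a level of its own union.*

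### 4.2 Soundness and invariance

A clustering is *perfect* if every within-cluster distance is smaller than every between-cluster distance. The next property goes back to Fisher and Van Ness [9].

**Definition 5** (Sound). *$F$ is* sound *if every perfect clustering of a tie-free data set is one of its levels.*

**Definition 6** (Invariance). *$F$ is* scale-invariant *if multiplying all distances by a positive constant preserves tie-freeness and all levels. It is* shift-invariant *if adding a positive constant to all distances does so.*

### 4.3 Unanimity

When $\{A,B,C\}$ and $\{A\cup B,C\}$ are both levels of $A\cup B\cup C$, we say that $F$ *joins* $A$ and $B$.

**Definition 7** (Unanimous). *Let $A$ be the disjoint union of $A_1$ and $A_2$, and suppose that each of*
$$\{A_1,B,C\},\qquad \{A_2,B,C\},\qquad \{A,B,C\}$$
*is a level of its union. $F$ is* unanimous *if, whenever it joins the clusters in the same two positions in the first two triples, it does not join a different pair in the third.*

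For example, suppose that two surveys sample a population $A$, and each groups its sample with $B$ rather than $C$. Pooling the samples should not group $A$ with $C$.

Reasonable rules can fail this test. Consider the linkage that averages the smallest and the largest distance. Let $A_1$ have two points, at distances $(4,4)$ from a point $b$ and $(1,8)$ from a point $c$. Let $A_2$ have one point, at distance $7$ from $b$ and $8$ from $c$. Each part is closer to $b$, but their union is at $5.5$ from $b$ and $4.5$ from $c$.

## 5 Characterizing single, average and complete linkage

**Theorem 1.** *If a clustering function is hierarchical, local, sound, unanimous and scale-invariant, then it is $p$-linkage for a unique $p\in[-\infty,\infty]$. Conversely, every $p$-linkage has these properties on its natural domain.*

**Theorem 2.** *If a clustering function has these five properties and is shift-invariant, then it is single, average or complete linkage. Conversely, these three have all six properties on their natural domains.*

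In Sections 5.1–5.4, $F$ has the five properties of Theorem 1. In a construction, a distance declared *far* is chosen larger than all distances not so declared.

### 5.1 Recovering heights

**Lemma 1.** *There is a dense set of tie-free data sets, called* generic, *which is closed under subsets, relabelling and scaling. On it there is a continuous function $h$, zero on single points, with the following properties.*

*(a) $h(Y)\le\operatorname{diam}Y$. If $\{A,B\}$ is a perfect clustering of $Y$, then $h(Y)$ is at least the smallest distance between $A$ and $B$.*

*(b) Let $C,D$ be distinct clusters in a level of a generic data set. If $Y$ is a cluster of that level, of a finer level, or of the next coarser level, then $h(Y)\le h(C\cup D)$.*

Thus every merge minimizes $h(C\cup D)$, and heights do not decrease from one merge to the next. The height of two points is their distance.

*Proof.* Let $|Y|\ge2$. A *clock with time $s$* is a pair of new points $x,y$, at distance $s$ from each other and far from $Y$, such that the extended data set is tie-free. By soundness, its 2-clustering is $\{Y,\{x,y\}\}$. Say that $Y$ is *early* for the clock if the 3-clustering is $\{Y,x,y\}$, and *late* otherwise.

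We claim that $Y$ cannot be early for a clock $x,y$ with time $s$ and late for a clock $x',y'$ with time $s'>s$. Otherwise attach both clocks, far from each other, and perturb slightly to a tie-free data set. Consider the first merge that completes $Y$ or involves a clock point. Locality excludes every possibility:

- Completing $Y$ makes $Y$ early for the second clock.
- Merging $x$ and $y$ makes $Y$ late for the first clock.
- Any other merge of two clock points contradicts soundness on those four points.
- Merging a clock point with part of $Y$ contradicts the 2-clustering of $Y$ with that clock.

Let $h^+(Y)$ be the infimum of the times for which $Y$ is early, and $h^-(Y)$ the supremum of those for which it is late, with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. The claim gives $h^-\le h^+$.

The conditions $h^->s$ and $h^+<t$ are open. For $0<s<t$ their union is dense, because any data set with an added pair at a distance in $(s,t)$ can be perturbed to be tie-free. Intersecting over rational $s<t$, Baire's theorem shows that $h^-=h^+$ on a comeagre set. Call a tie-free data set generic if this equality holds for all its subsets of size at least two, and let $h$ be the common value. The two open conditions show that $h$ is continuous on generic data sets. Scale-invariance shows that scaling a data set scales $h$ by the same factor.

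For (a), a clock with time above $\operatorname{diam}Y$ makes $\{Y,x,y\}$ perfect. A clock with time below all distances between $A$ and $B$ makes $\{A,B,\{x,y\}\}$ perfect.

For (b), suppose $h(C\cup D)<t<h(Y)$. Attach a clock with time $t$ to the whole data set, perturbing slightly so that the result is generic. By locality, the original merges keep their order. Since $t<h(Y)$, the clock points merge before $Y$ is formed. Hence some level contains $C$, $D$ and $\{x,y\}$. Locality makes $C\cup D$ late for this clock, contradicting $h(C\cup D)<t$. ∎

From now on, every data set that we construct is implicitly replaced by a nearby generic one. Each argument uses finitely many strict inequalities between distances, continuous means, and heights of data sets that were already generic. These inequalities, and the levels of those data sets, survive a small enough perturbation. We write $\approx$ for equality up to the resulting arbitrarily small error.

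### 5.2 Splitting clusters and adding points

Unanimity applies only when the parts of a cluster are themselves found as clusters. Locality guarantees this for the parts from which the cluster was built.

**Lemma 2.** *Let $\{A,B,C\}$ be a level, and let $\mathcal B$ be a level refining it. Suppose that $F$ joins $A'$ and $B'$ in $\{A',B',C'\}$ for all members $A'\subseteq A$, $B'\subseteq B$, $C'\subseteq C$ of $\mathcal B$. Then $F$ joins $A$ and $B$.*

*Proof.* Use induction on $|\mathcal B|$, the case $|\mathcal B|=3$ being trivial. The 4-clustering splits one of $A,B,C$ into two unions of members of $\mathcal B$. Delete either part. By locality, the remaining triple and the remaining members of $\mathcal B$ are levels of the smaller data set. By induction, $F$ joins the first two clusters of each such triple. Unanimity and hierarchy give the conclusion. ∎

**Lemma 3.** *Let $Y\cup c$ be generic, and let $u$ be the vector of distances from $c$ to $Y$.*

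*(a) If $\{Y,c\}$ is a level, then $\min u\le h(Y\cup c)\le\max\{h(Y),\max u\}$.*

*(b) If $\mathcal C$ is a level of $Y$ and $\min u>h(C)$ for all $C\in\mathcal C$, then $\mathcal C$ together with the singleton $c$ is a level of $Y\cup c$.*

*Proof.* We start with an observation that holds for any added point $c$ and any level $\mathcal C$. While $c$ is a singleton, the other clusters form a level of the original data set, by locality. Suppose $c$ merges with a cluster $Q$ before $\mathcal C$ is reached. The next merge of the original data set is then available and lies inside a member of $\mathcal C$. Lemma 1(b) gives
$$h(Q\cup c)\le\max_{C\in\mathcal C}h(C).\tag{1}$$

For (a), take $t>h(Y)$ and add a point $c'$, at distance $t$ from $c$ and far from $Y$. We have $h(\{c,c'\})\approx t$, and $h(Q\cup c')>t$ for every nonempty $Q\subseteq Y$ by Lemma 1(a). So (1), applied to $c'$, shows that $\{Y,c,c'\}$ is a level.

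On three points, soundness makes $F$ join the closest pair. Apply Lemma 2 with $\mathcal B$ the singletons. If $t<\min u$, then $F$ joins $c$ and $c'$, so $t\le h(Y\cup c)$. If $t>\max u$, then $F$ joins $Y$ and $c$, so $h(Y\cup c)\le t$. Since $h(Y)\le h(Y\cup c)$, both bounds follow.

For (b), an early merge of $c$ with $Q$ would have $h(Q\cup c)\ge\min u$, by locality and (a). This contradicts (1). ∎

### 5.3 Perfectly separated clusters

A *column* $(A,u)$ is a data set $A\cup b$ in which $u$ lists the distances from $b$ to $A$. We write $h(A,u)$ for its height. The column is *separated* if $\operatorname{diam}A<\min u$.

**Lemma 4.** *There is a $p\in[-\infty,\infty]$ such that $h(A\cup B)=M_p(A,B)$ for every perfect clustering $\{A,B\}$ of a generic data set.*

*Proof.* **Step 1: unanimity for many parts.** Suppose $\{A,B,c\}$ is perfect and $c$ is far from $B$. Replacing $A$ by any nonempty subset leaves a perfect clustering, in which $B$ and $c$ are not joined, by Lemma 1. Partition $A$ into parts $A_i$. Adding one part at a time, unanimity gives:

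> (S) If $h(A_i\cup B)<h(A_i\cup c)$ for all $i$, then $F$ joins $A$ and $B$, so $h(A\cup B)\le h(A\cup c)$. If all the inequalities are reversed, then $F$ joins $A$ and $c$, so $h(A\cup c)\le h(A\cup B)$.

**Step 2: distances inside a cluster do not matter.** Let $(A,u)$ and $(A',u')$ be generic separated columns, both indexed by $\mathbb Z_m$, with $u_i<u'_i$ for all $i$. We claim that
$$h(A,u)\le h(A',u').\tag{2}$$
Suppose instead that $h(A',u')<t<h(A,u)$.

Let $Z=\mathbb Z_m\times\mathbb Z_m$. For each $j$, make the *row* $\{(i,j):i\in\mathbb Z_m\}$ a copy of $A$, and the *diagonal* $\{(i,i+j):i\in\mathbb Z_m\}$ a copy of $A'$. In both, the first coordinate identifies the point being copied. No pair of points shares both a row and a diagonal, so these assignments are compatible. Make all other distances in $Z$ smaller than $\min u$. Add three mutually far points $e,b,c$, at distances $u_i,u'_i,t$ from $(i,j)$.

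Since $\operatorname{diam}Z<\min u'<t$, the clustering $\{Z,b,c\}$ is perfect. Every diagonal $D$ satisfies
$$h(D\cup b)\approx h(A',u')<t\approx h(D\cup c).$$
So (S) makes $F$ join $Z$ and $b$. For a row $R$, apply (S) to $\{R,e,b\}$ with singleton parts. This gives
$$h(R\cup b)\ge h(R\cup e)\approx h(A,u)>t\approx h(R\cup c).$$
So (S) also makes $F$ join $Z$ and $c$. This contradiction proves (2).

**Step 3: heights define a mean.** For any positive vector $u$, let
$$M(u)=\sup\{h(A,v):(A,v)\text{ generic and separated, } v_i<u_i\text{ for all }i\}.$$
This function is symmetric, nondecreasing and homogeneous of degree one, and it lies between $\min u$ and $\max u$. Monotonicity and homogeneity imply continuity.

If $(A,u)$ is generic and separated, then (2) and the definition give $M(u)\le h(A,u)\le M(\lambda u)$ for all $\lambda>1$. Hence $h(A,u)=M(u)$.

Let $\bar u$ be the constant vector with the same length as $u$ and with entries $M(u)$. Apply (S), with two parts, to separated columns $(u,w)$ and $(1\pm\delta)(\bar u,w)$. Letting $\delta\to0$ gives the replacement rule
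$$M(u,w)=M(\bar u,w).\tag{3}$$
In particular, repeating a vector does not change its mean.

**Step 4: the mean is a power mean.** We use the Kolmogorov–Nagumo theorem in Nagumo's form [15]. Suppose a continuous symmetric mean, defined for vectors of every length, satisfies (3) and has $x<M(x,y)<y$ whenever $x<y$. Then $M(u)=\varphi^{-1}(\frac1m\sum_i\varphi(u_i))$ for a continuous strictly monotone $\varphi$. A homogeneous mean of this form on $(0,\infty)$ is $M_p$ for a finite $p$ [10, Theorem 84].

It remains to consider the case in which the strict inequalities fail. By homogeneity and symmetry, $M(1,r)=1$ for some $r\ne1$, and so $M(r,r^2)=r$. Rule (3) gives
$$M(1,1,r^2)=M(1,r,r^2)=M(1,r,r)=M(1,1,r)=1,$$
$$M(1,r^2)=M(1,1,r^2,r^2)=M(1,1,1,r^2)=1.$$
By iteration and monotonicity, $M(1,s)=1$ for every $s$ on the same side of $1$ as $r$. Thus $M$ is the minimum on pairs if $r>1$, and the maximum if $r<1$. Repeated use of (3) extends this to all vectors.

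**Step 5: two clusters.** Let $\{A,B\}$ be perfect. For $a\in A$, put $u_a=M_p(a,B)$, which equals $h(a\cup B)$ by Step 3. Add a point $c$, far from $B$ and at distance $(1\pm\delta)u_a$ from each $a$. For small $\delta$, the clustering $\{A,B,c\}$ is perfect. Applying (S) with singleton parts gives
$$(1-\delta)M_p(u)\le h(A\cup B)\le(1+\delta)M_p(u).$$
Since $M_p(u)=M_p(A,B)$, the lemma follows. ∎

Fix this $p$ and write $M=M_p$. From now on, we also require generic data sets to lie in the natural domain of $p$-linkage. They remain dense.

### 5.4 Arbitrary clusters

A cluster may contain points that are much farther from each other than from points outside it. Lemma 4 does not apply to such a cluster. We handle it by giving each of its points many close companions. The next lemma ensures that the enlarged cluster forms early.

**Lemma 5.** *Let $\mathcal B$ be a perfect clustering of a generic data set $Z$, with $|\mathcal B|\ge2$. If $M(P,Q)<t$ for all distinct $P,Q\in\mathcal B$, then $h(Z)\le t$.*

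*Proof.* The members of $\mathcal B$ form a level and have diameter less than $t$. Suppose a later merge unites $P$ and $Q$, where inductively $h(P),h(Q)\le t$. Restrict to $P\cup Q$, and add a point $c$ at distance $t'>t$ from all its points.

By Lemma 3(b), $\{P,Q,c\}$ is a level. The members of $\mathcal B$ in $P\cup Q$, together with $c$, also form a level. For members $P'\subseteq P$ and $Q'\subseteq Q$, Lemma 4 gives $h(P'\cup Q')<t$, whereas $h(P'\cup c)\approx h(Q'\cup c)\approx t'$. So $F$ joins $P'$ and $Q'$. By Lemma 2, it joins $P$ and $Q$.

Lemma 3(a) now gives $h(P\cup Q)\le h(P\cup c)\approx t'$. Let $t'$ decrease to $t$. ∎

**Lemma 6.** *Suppose $p<\infty$. If $(A,u)$ is a generic column with $\min u>h(A)$, then $h(A,u)=M(u)$.*

*Proof.* We may assume $|A|\ge2$. Consider two points $b,c$, far from each other, whose distance vectors $u,v$ to $A$ have all entries above $h(A)$. Applying Lemma 3(b) twice shows that $\{A,b,c\}$ is a level. We claim:
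$$\text{if }M(u)>M(v),\text{ then }F\text{ does not join }A\text{ and }b.\tag{4}$$

This suffices. If $h(A,u)\ne M(u)$, take a constant vector $v$ with value $t$ strictly between them. Then $t>h(A)$, and $h(A,v)\approx t$ by Lemma 3(a). Lemma 1(b) contradicts (4), either as written or with $b$ and $c$ exchanged.

To prove (4), give each $a\in A$ a set of $N$ new *companions*, at distance $u'_a$ from $b$ and $v'_a$ from $c$. Let $G_a$ consist of $a$ and its companions. We choose the distances so that
$$M(u')<M(v'),\qquad\text{but}\qquad M(G_a,b)>M(G_a,c)\quad\text{for every }a.\tag{5}$$

*For finite $p$,* let $\varphi(x)=x^p/p$, or $\log x$ if $p=0$. Choose $\eta>0$ smaller than the average of $\varphi(u_a)-\varphi(v_a)$. Put $L=\max u$ and define
$$u'_a=L,\qquad \varphi(v'_a)=\varphi(L)+\frac{\varphi(u_a)-\varphi(v_a)-\eta}{N}.$$
For large $N$ this is well defined, and $v'_a$ is close to $L$. The choice of $\eta$ gives the first inequality in (5). For each $G_a$, the sum of $\varphi$ over its distances to $b$ exceeds the corresponding sum for $c$ by $\eta$. This gives the second.

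*For $p=-\infty$,* let $a_0$ minimize $v$, and choose $v_{a_0}<s_1<s_2<\min u$. Put $v'_a=s_2$ for all $a$. Put $u'_{a_0}=s_1$, and $u'_a=u_a$ otherwise. Then (5) holds for every $N$.

In both cases, for large $N$, all entries of $u,v,u',v'$ are below $d(b,c)$ and above a positive constant $\mu$ independent of $N$.

Let $A'$ be the set of all companions, and let $Z=A\cup A'$. Choose $\varepsilon<\mu/2$ smaller than every distance in $A$. Set the distances within each $G_a$ to $\varepsilon/2$, and all remaining unspecified distances in $Z$ to $\varepsilon$. The sets $G_a$ form a perfect clustering of $Z$. Between two of them, all distances but one equal $\varepsilon$. Since $p<\infty$, their mean is below $2\varepsilon$ for large $N$. Lemma 5 gives $h(Z)\le2\varepsilon<\mu$, so $\{Z,b,c\}$ is a level by Lemma 3(b).

Now suppose $F$ joins $A$ and $b$. The clustering $\{A',b,c\}$ is perfect, and by Lemma 4 and (5), $F$ joins $A'$ and $b$. Unanimity then makes $F$ join $Z$ and $b$.

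On the other hand, the sets $G_a$, together with $b$ and $c$, form a perfect clustering and hence a level. By Lemma 4 and (5), $F$ joins $G_a$ and $c$ in every triple $\{G_a,b,c\}$. Lemma 2 makes $F$ join $Z$ and $c$. This contradiction proves (4). ∎

**Lemma 7.** *If $\{A,B\}$ is a level of a generic data set $Y$, then $h(Y)=M(A,B)$.*

*Proof.* Use induction on $|Y|$, the case of two points being clear. Name the clusters so that the 3-clustering is $\{A_1,A_2,B\}$, and put $s_i=M(A_i,B)$. Locality and induction give $h(A_i\cup B)=s_i$ and $h(A)=M(A_1,A_2)$. By Lemma 1(b),
$$h(A_1),\,h(A_2),\,h(B)\le h(A)<\min\{s_1,s_2\},$$
where the last inequality is strict because $Y$ is in the natural domain.

Add a point $c$, far from $B$ and at distance $(1\pm\delta)s_i$ from every point of $A_i$. For small $\delta$, all these distances exceed $h(A)$. By Lemma 3(b), both $\{A,B,c\}$ and $\{A_1,A_2,B,c\}$ are levels. By locality, each $\{A_i,B,c\}$ is a level of its union.

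Lemma 3(a) gives $h(A_i\cup c)\approx(1\pm\delta)s_i$. With the plus sign, $F$ therefore joins each $A_i$ to $B$, and unanimity gives $h(Y)\le h(A\cup c)$. With the minus sign, it joins each $A_i$ to $c$, and $h(Y)\ge h(A\cup c)$.

In both cases,
$$h(A\cup c)=M(A,c)\approx(1\pm\delta)M(A,B).$$
For $p<\infty$, the equality is Lemma 6. For $p=\infty$, induction shows that every distance in $A$ is at most the height of the merge that unites its endpoints. Hence $\operatorname{diam}A\le h(A)$, the column is separated, and Lemma 4 applies. Let $\delta\to0$. ∎

### 5.5 Proofs of the theorems

For $1<t<3$, let $Q_t$ be the following data set. Two points $a_1,a_2$ are at distance $1/2$. A point $b$ is at distances $1$ and $3$ from them, a point $c$ is at distance $t$ from both, and $d(b,c)=4$.

Near $Q_t$, $p$-linkage first merges $a_1$ and $a_2$. It then joins this pair to $b$ if $M_p(1,3)<t$, and to $c$ if $M_p(1,3)>t$.

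*Proof of Theorem 1.* On a generic data set, every merge minimizes $h(C\cup D)$. By locality and Lemma 7, this equals $M_p(C,D)$. Generic data sets are dense, $F$ is locally constant and $M_p$ is continuous, so every merge minimizes $M_p$ on the whole domain of $F$. Since $M_p(1,3)$ is strictly increasing in $p$, the data sets $Q_t$ show that $p$ is unique.

Conversely, $p$-linkage is hierarchical and scale-invariant. It is local because deleting whole clusters of a level does not change the order of the earlier merges inside the others. It is sound because $M_p$ lies between the minimum and the maximum.

For unanimity, note that $M_p(A,B)$ is the weighted power mean of $M_p(A_1,B)$ and $M_p(A_2,B)$, with weights proportional to $|A_1|$ and $|A_2|$. The same weights apply with $C$ in place of $B$, and $M_p(B,C)$ is common to the three triples. So every strict comparison that holds for both parts holds for $A$. ∎

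*Proof of Theorem 2.* Let $p$ be finite and different from $1$. Choose $t$ strictly between $M_p(1,3)$ and $2$. As $\beta\to\infty$,
$$M_p(1+\beta,3+\beta)-\beta\longrightarrow2.$$
A large shift therefore changes the output near $Q_t$. This leaves $p\in\{-\infty,1,\infty\}$. For these values, a shift adds the same constant to every $M_p(A,B)$. ∎

**Corollary 1.** *The first statement of Theorem 2 also holds for clustering functions whose domain is open and dense only within the metrics, or only within the Euclidean distance functions of unrestricted dimension.*

*Proof.* For any $d$ and large $\beta$, the shifted distances $d+\beta$ are close, after scaling, to those of a regular simplex. They therefore lie in the interior of both classes. Define $\tilde F(X,d,k)=F(X,d+\beta,k)$ whenever some such shift is tie-free. Shift-invariance makes this independent of $\beta$.

The resulting domain is open and dense among all distance functions. The six properties pass to $\tilde F$, using a common shift for a data set and its subsets. Apply Theorem 2 to $\tilde F$. ∎

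## 6 Taxonomy of clustering

Theorem 1 reduces the choice of an algorithm to the choice of one number. Asking a user how to cluster $Q_t$ compares $t$ with $M_p(1,3)$, so binary search determines $p$ to any desired accuracy.

Two properties from the table in [1] separate the classical algorithms. A function is *order-invariant* if its output depends only on the order of the distances. It is *inner-consistent* if shrinking within-cluster distances preserves an output clustering. In both cases we compare tie-free inputs.

**Corollary 2.** *Among clustering functions with the five properties of Theorem 1:*

- *single linkage is the only inner-consistent one;*
- *complete linkage is the only one that is order-invariant but not inner-consistent;*
- *average linkage is the only one that is shift-invariant but not order-invariant.*

*Proof.* Single and complete linkage are order-invariant. For finite $p$, moving $t$ across $M_p(1,3)$ changes the output near $Q_t$ without changing the order of the distances.

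Single linkage is inner-consistent [5]. For $p>-\infty$, choose $1<s<M_p(1,2)$ and $1<r<M_p(1,s)$. Take four points with
$$d(a,b)=1,\quad d(a,x)=r,\quad d(a,c)=d(b,c)=s,\quad d(b,x)=d(c,x)=2.$$
The 2-clustering is $\{\{a,b,c\},\{x\}\}$. After shrinking $d(b,c)$ to $1/2$, it is $\{\{b,c\},\{a,x\}\}$. Both outcomes persist under small perturbations. Theorems 1 and 2 complete the proof. ∎

None of the six properties in Theorem 2 can be dropped. Each function below differs from the three classical algorithms and has five of the properties, so it must fail the sixth.

- **Other power means** have the properties of Theorem 1.
- **Exponential linkage** runs average linkage on $e^d$. Shifting $d$ merely scales $e^d$.
- **Mid-range linkage** is the rule of Section 4.3. Its value lies between the minimum and the maximum and commutes with scaling and shifting.
- **Reverse average linkage** merges the pair with the largest average distance. The proofs of locality and unanimity for average linkage apply unchanged.
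- **Mixed linkage** uses single linkage until three clusters remain, and then average linkage. Unanimity concerns only the step from three clusters to two.
- **Lexicographic diameter** gives the $j$-th smallest distance weight $2^j$ and returns the $k$-clustering of least within-cluster weight. Two clusterings are compared by the largest distance on which they differ, which gives locality, soundness and both invariances. It ranks the three ways of joining three clusters as complete linkage does, so it is unanimous. It is not hierarchical near the points $0,2,3,5$ on a line.

| Clustering function | Hierarchical | Local | Sound | Unanimous | Scale-invariant | Shift-invariant |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Single, average, complete linkage | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| Other power means | ✓ | ✓ | ✓ | ✓ | ✓ | ✗ |
| Exponential linkage | ✓ | ✓ | ✓ | ✓ | ✗ | ✓ |
| Mid-range linkage | ✓ | ✓ | ✓ | ✗ | ✓ | ✓ |
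| Reverse average linkage | ✓ | ✓ | ✗ | ✓ | ✓ | ✓ |
| Mixed linkage | ✓ | ✗ | ✓ | ✓ | ✓ | ✓ |
| Lexicographic diameter | ✗ | ✓ | ✓ | ✓ | ✓ | ✓ |
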